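# Minors with Constant Congestion in Bounded-Degree Graphs: Structure and Poly-logarithmic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minor containment when the pattern is part of the input and each node of the host may belong to a bounded number of branch sets. Our main result is a structure theorem. A graph of maximum degree $\Delta$ either contains both $K_t$ and the $t\times t$ grid as minors with constant congestion, or is a clique-sum of graphs with $t^2\,\mathrm{poly}(\Delta,\log t)$ edges each. Apart from the last factor, this is tight on every graph. We obtain a randomized polynomial time $\mathrm{poly}(\Delta,\log n)$-approximation with constant congestion for the largest clique minor and the largest grid minor.

The main tool holds in hosts of arbitrary degree. Let $H$ be connected with maximum degree $d$. If the blow-up of $H$ by cliques of size $\mathrm{poly}(c,d,\log|V(H)|)$ is a minor with congestion $c$, then $H$ is a minor with constant congestion. The proof builds on the node-disjoint routing theorem of Chekuri and Ene [8].

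## 1 Introduction

This paper is about finding large minors in undirected graphs. Two node sets *touch* if they intersect or are joined by an edge. A *model* of a pattern $H$ in a host $G$ assigns a nonempty connected *branch set* $B_v\subseteq V(G)$ to each $v\in V(H)$, so that $B_u$ and $B_v$ touch whenever $uv\in E(H)$. The model has *congestion* $c$ if no node lies in more than $c$ branch sets. Congestion 1 gives ordinary minors. Congestion $c$ gives the minors of $G\boxtimes K_c$, the graph obtained by replacing nodes with $c$-cliques and edges with complete bipartite graphs.

Let $\Gamma_t$ be the $t\times t$ grid. We write $\mathrm{had}_c(G)$ and $\mathrm{grid}_c(G)$ for the largest $t$ such that $K_t$, respectively $\Gamma_t$, has a model with congestion $c$. The *fractional Hadwiger number* of Fox and Seymour is $h_f(G)=\sup_c \mathrm{had}_c(G)/c$ [16].

For a fixed pattern, minor containment can be decided in polynomial time [28]. Much less is known when the pattern grows. The Hadwiger number $\mathrm{had}_1$ is **NP**-hard to compute [13], has no approximation scheme unless **P** = **NP** [29], and can be approximated within $O(\sqrt n)$ [1].

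For the related disjoint paths problems, constant congestion makes poly-logarithmic approximation possible. Chuzhoy [10] proved this for edge capacities, and Chekuri and Ene [8] for node capacities. The latter proof shows that a graph of treewidth $k$ contains, with constant congestion, an expander on $k/\mathrm{poly}\log k$ nodes. Chekuri and Ene compared this expander with the two classical crossbars, clique minors and grid minors, and suggested that their methods could have further uses in graph theory.

Such an expander accounts only for patterns with at most about $k$ edges, and treewidth does not determine which larger patterns are present. The grid $\Gamma_k$ and a cubic expander on $k$ nodes both have treewidth $\Theta(k)$, yet $\mathrm{had}_2$ is $\Theta(k)$ in the first and $\Theta(\sqrt k)$ in the second. We identify the parameter that distinguishes them. Throughout, $\gamma$ is an absolute constant, and $\mathrm{poly}(x_1,\dots,x_r)$ means $(2x_1\cdots x_r)^a$ for a suitable absolute constant $a$.

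**Theorem 1.1.** *Let $G$ have maximum degree at most $\Delta$ and let $t\ge2$. Then either $K_t$ and $\Gamma_t$ both have models in $G$ with congestion $\gamma$, or $G$ is a clique-sum of graphs with at most $t^2\,\mathrm{poly}(\Delta,\log t)$ edges each.*

*Conversely, if any graph $G$ is a clique-sum of graphs with at most $m$ edges each, then $\mathrm{had}_c(G)\le c\sqrt{3m+1}$ for every $c$.*

Let $m(G)$ be the least such $m$. Treewidth counts the *nodes* of the pieces in a clique-sum, whereas $m(G)$ counts their *edges*. In bounded-degree graphs, Theorem 1.1 says that $\sqrt{m(G)}$, $h_f(G)$, $\mathrm{had}_\gamma(G)$ and $\mathrm{grid}_\gamma(G)$ agree up to a factor poly-logarithmic in their value. The dependence on $\Delta$ cannot be removed from the theorem (Remark 3.8). We also obtain an algorithm.

**Theorem 1.2.** *Given an $n$-node graph $G$ of maximum degree at most $\Delta$, one can find in randomized polynomial time models of $K_t$ and $\Gamma_t$ with congestion $\gamma$, where $t\ge h_f(G)/\mathrm{poly}(\Delta,\log n)$.*

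Since $\mathrm{had}_1\le h_f$ and $\mathrm{grid}_1\le\mathrm{had}_2\le 2h_f$, this approximates both the largest clique minor and the largest grid minor with constant congestion.

**General patterns and hosts:** The constant congestion comes from the following theorem, which places no restriction on the host.

**Theorem 1.3.** *Let $G$ be any graph. Let $H$ be connected, with $N\ge2$ nodes and maximum degree $d$, and let $L\ge\mathrm{poly}(c,d,\log N)$.*

*(a) From a model of $H\boxtimes K_L$ in $G$ with congestion $c$, one can find in randomized polynomial time a model of $H$ with congestion $\gamma$.*

*(b) If $g=\mathrm{grid}_c(G)\ge2$, then $\mathrm{grid}_\gamma(G)\ge g/\mathrm{poly}(c,\log g)$.*

One cannot take $\gamma=1$, because every clique has a model with congestion 2 in a planar grid. In bounded-degree hosts the initial model is not needed, provided we allow quasi-polynomial time.

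**Theorem 1.4.** *There is a randomized $n^{O(\log n)}$-time algorithm with the following guarantee, where $L=\mathrm{poly}(\Delta,\log n)$. The input is a graph $G$ and a connected graph $H$, each with at most $n$ nodes and maximum degree at most $\Delta$. If $H$ is a minor of $G$, it finds a model of $H$ with congestion $L$. If $H\boxtimes K_L$ is a minor of $G$, it finds a model of $H$ with congestion $\gamma$.*

Our value of $\gamma$ is large, and we do not know whether 2 suffices. We also leave open whether $\mathrm{had}_\gamma$ is within a poly-logarithmic factor of $h_f$ when degrees are unbounded.

### 1.1 High-level Overview of the Proofs and Technical Contribution

**The obstruction to a decomposition:** We try to partition $G$ recursively so that, at each step, the *squared* boundary sizes of the parts have a small sum. When this fails, LP duality gives node weights of total $t^2$ such that the lighter side of any cut with $s$ edges has weight $O(s^2)$. This is the isoperimetric inequality of $\Gamma_t$, and a Räcke tree turns it into a fractional embedding of $\Gamma_t$.

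**Why one application of the routing theorem is not enough:** The theorem of [8] routes only a poly-logarithmic fraction of the grid edges, and these edges may form a matching. Repeating it routes all the edges, but the congestion adds up. We therefore build poly-logarithmically many nearly node-disjoint subgraphs, each of which fractionally routes *all* the edges of a slightly coarser grid. Each repetition gets its own subgraph.

**Splitting the host:** Rao and Zhou [26] split a graph by edge sampling, assuming a large minimum cut. Our hosts have no such connectivity, and the capacities are on nodes. The main technical step is to partition the host into cells with poly-logarithmic boundary and to attach a private small grid to every cell. Element connectivity then gives many nearly disjoint connected sets that visit all of these grids. This extends the way [8] connects its few large clusters to an unbounded number of small ones. Each connected set, together with a random sample of the cells, is one of the required subgraphs.

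**Other Related Work:** Reed and Wood [27] showed that polynomially large treewidth forces a large clique model with congestion 2. Hatzel, Komosa, Pilipczuk and Sorge [19] obtained a bramble of congestion 2 and order $\sqrt k/\mathrm{poly}\log k$ from treewidth $k$, which is nearly optimal in terms of treewidth alone. Fox [16] asked for better bounds relating $h_f$, its integral versions, treewidth and grid minors. Minors of expanders are studied in [12]. For congestion 1, the graph minor structure theorem has polynomial bounds with large exponents [17].

Several ideas used here come from elsewhere. The duality in Section 4 is a discrete form of Frostman's lemma [24]. Matching two decomposition trees goes back to work on VLSI layout [5, 22]. Andrews [2] contracted clusters with small boundary for routing. Lemma 5.1 is a node version of Chuzhoy's integral sparsifiers [10]. We also use protrusion decompositions as in [15], cut counting through a spanning tree as in [20], and the tree-mapping LP of [4].

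**Organization:** Section 2 collects the tools. Section 3 derives the four theorems from a decomposition theorem and a rounding theorem. These two are proved in Sections 4 and 5.

## 2 Preliminaries and Setup

Hosts may have parallel edges, which count toward degrees and cuts. Logarithms are in base 2 unless written $\ln$. We write $\delta(S)$ for the set of edges leaving $S$. Besides submodularity we use *posimodularity*:
$$|\delta(A\setminus B)|+|\delta(B\setminus A)|\le|\delta(A)|+|\delta(B)|.$$

A family of node sets has congestion $c$ if no node lies in more than $c$ of them. Models compose, and their congestions multiply. The $j$-th *cross* of a grid is the union of row $j$ and column $j$. The crosses intersect pairwise and form a model of $K_t$ in $\Gamma_t$ with congestion 2.

In a tree-decomposition, the *torso* of a bag is the simple graph it induces after its intersection with each neighboring bag is made a clique. A graph is a clique-sum of graphs with at most $m$ edges exactly when it has a tree-decomposition whose torsos have at most $m$ edges.

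For a sum $Z$ of independent indicators we use the Chernoff bounds $\Pr[Z\le \mathbb EZ/2]\le e^{-\mathbb EZ/8}$ and, for $x\ge6\,\mathbb EZ$, $\Pr[Z\ge x]\le2^{-x}$.

**Grouping:** The next lemma is standard.

**Lemma 2.1.** *A connected graph with maximum degree at most $\Delta$ and at least $p$ marked nodes can be partitioned into connected sets, each containing between $p$ and $(\Delta+1)p$ marked nodes.*

**Proof:** In a rooted spanning tree, repeatedly detach a lowest subtree with at least $p$ marked nodes. Such a subtree has at most $\Delta p$ of them. Merge the final remainder with the last detached set. □

**Routing with node capacities:** A set $X$ is *$\alpha$-well-linked* if $|\delta(S)|\ge\alpha\min\{|X\cap S|,|X\setminus S|\}$ for every $S$. A graph is an *expander* if its node set is 1-well-linked.

**Theorem 2.2** ([8], Theorem 1.1). *Suppose $k\ge1$ pairs can each send one unit of fractional flow with node congestion $\eta\ge1$. Then one can connect at least $k/(\eta\,\mathrm{poly}(\log 2k))$ of the pairs by paths with node congestion 51, in randomized polynomial time.*

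**Theorem 2.3** ([8], Proposition 4.5 and Theorems 2.5, 3.2, 3.4, 3.5). *Let $X\ne\emptyset$ be $\alpha$-well-linked in a graph of maximum degree at most $\Delta$, where $\alpha\le 1$. In randomized polynomial time one can find a set $X'\subseteq X$ with $|X'|\ge|X|/\mathrm{poly}(\Delta,1/\alpha,\log 2|X|)$, an expander on $X'$ of degree $O(\log^2|X|)$, and a model of this expander with congestion 47 in which each $x\in X'$ lies in its own branch set.*

For small $X$, a single node serves as $X'$. We also use the flow-cut gap [3, 23]: if every set $S$ separates at most $P|\delta(S)|$ units of demand, then the demand can be routed fractionally with edge congestion $O(P\log n)$.

**Well-linked decomposition:** Let $\partial K$ be the set of nodes of $K$ that have a neighbor outside $K$.

**Theorem 2.4** ([10, 11]). *In a connected graph, a set $U$ with $|\delta(U)|=z\ge1$ can be partitioned in polynomial time into connected clusters $K$ such that $\sum_K|\delta(K)|\le2z$ and each $\partial K$ is $1/\mathrm{poly}(\log 2z)$-well-linked in $G[K]$.*

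**Räcke trees:** The next statement is the tree of [25, 18] applied to the terminal flow sparsifier of [21].

**Theorem 2.5.** *Let $F$ be a set of $k\ge2$ nodes in a connected graph $G$. There is a capacitated tree $\mathcal R$ of depth $O(\log k)$ with leaf set $F$ and the following properties. Every demand on $F$ that can be routed fractionally in $G$ can be routed in $\mathcal R$. Every demand that can be routed in $\mathcal R$ can be routed fractionally in $G$ with edge congestion $O(\log^3k)$. For $F=V(G)$, the tree can be computed in polynomial time.*

By the max-flow min-cut theorem, the minimum cut between $A$ and $F\setminus A$ in $\mathcal R$ is at least its value in $G$, and at most $O(\log^3k)$ times that value.

**Element connectivity:** Consider a graph with black and white nodes in which no two black nodes are adjacent.

**Theorem 2.6** ([9]). *Suppose there are $b\ge2$ black nodes, and every two of them are joined by $W$ paths that share no white node. Then one can find in randomized polynomial time $\Omega(W/\log b)$ trees that each contain all the black nodes and that pairwise share no white node.*

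**Packing small grids:** An *$\omega$-grid* is a model of $\Gamma_\omega$ with congestion 1. We identify it with the union of its branch sets.

**Lemma 2.7.** *There are integers $\tau,\kappa\le\mathrm{poly}(\omega,\log n)$ with the following property. Given a graph $G$ on at most $n$ nodes, one can find in randomized polynomial time a set $Y$, a tree-decomposition of $G-Y$ with bags of size at most $\tau$, and at least $|Y|/\kappa$ disjoint $\omega$-grids.*

**Proof:** A graph of treewidth $k\ge hr^2\,\mathrm{poly}(\log k)$ contains $h$ disjoint subgraphs of treewidth at least $r$ [6]. Treewidth $\mathrm{poly}(\omega)$ forces an $\omega$-grid [7]. Both results are algorithmic, and tree-decompositions of width within $O(\log n)$ of optimal can be computed [14]. Hence, for a suitable $\tau$, we can compute in any subgraph a tree-decomposition with some maximum bag size $w$, together with $\lfloor w/\tau\rfloor$ disjoint $\omega$-grids.

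Start with $Y=\emptyset$. In each round, apply this to every unfinished component of $G-Y$. If $w<\tau$, declare the component finished. Otherwise add to $Y$ a bag that splits it into components of at most half its size. There are $O(\log n)$ rounds. The grids found within one round are disjoint, and that round adds at most $2\tau$ nodes per grid. Output the grids of the best round. □

## 3 Embeddings, Placements and the Main Results

We use two fractional substitutes for a model.

**Definition 3.1.** A *$P$-embedding* of a graph $J$ in $G$ is a map $\psi:V(J)\to V(G)$ that is at most $P$-to-one and satisfies $|\delta_J(\psi^{-1}(S))|\le P|\delta_G(S)|$ for all $S\subseteq V(G)$.

**Definition 3.2.** A *placement* of $H$ in $G$ gives each $v\in V(H)$ a probability distribution $\mu_v$ on $V(G)$. Let $\mu=\sum_v\mu_v$ and
$$\mathrm{sep}(S)=\sum_{uv\in E(H)}\big[\mu_u(S)(1-\mu_v(S))+\mu_v(S)(1-\mu_u(S))\big].$$
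The placement is *$\varepsilon$-thin* if $\mu(x)\le\varepsilon$ for every node $x$ and $\mathrm{sep}(S)\le\varepsilon|\delta(S)|$ for every $S$.

Thus $\mathrm{sep}(S)$ is the expected number of edges of $H$ that $S$ separates when the nodes of $H$ are placed independently. We can now state the two technical theorems.

**Theorem 3.3.** *Let $G$ be connected with maximum degree at most $\Delta$, and let $t\ge2$ be an integer. Either $m(G)=O(\Delta t^2\log t+\Delta^3)$, or there are weights $f:V(G)\to\{0,\dots,\Delta^2\}$ of total $t^2$ such that*
$$\min\{f(S),\,f(V(G)\setminus S)\}\le6|\delta(S)|^2\qquad\text{for all }S.\tag{1}$$

**Theorem 3.4.** *Let $G$ and $H$ be connected, with maximum degrees at most $\Delta$ and $d$, and let $|V(H)|\ge2$. Suppose we are given an $\varepsilon$-thin placement of $H$ supported on at most $k$ nodes, where $\varepsilon\le1/\mathrm{poly}(\Delta,d,\log k)$. Then one can find in randomized polynomial time a model of $H$ with congestion $\gamma_0$, an absolute constant.*

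We set $\gamma=2\gamma_0$.

### 3.1 Reducing congestion

**Lemma 3.5.** *Let $J$ be connected with maximum degree $d\ge1$. A model of $J$ in $G$ with congestion $c$ yields a $cd$-embedding of $J$ in a connected subgraph of $G$ of maximum degree at most $2cd$.*

**Proof:** Choose $\psi(x)\in B_x$ for each $x$. For each edge $xy$, choose a path from $\psi(x)$ to $\psi(y)$ inside $B_x\cup B_y$. Every node of $G$ lies on at most $cd$ of these paths. Their union is the required subgraph. □

Let $H\,\square\,\Gamma_\ell$ be the Cartesian product. It has a copy of $\Gamma_\ell$ for each node of $H$, and it joins corresponding nodes of adjacent copies. It is a subgraph of $H\boxtimes K_{\ell^2}$ and has maximum degree at most $d+4$.

**Lemma 3.6.** *A $P$-embedding of $H\,\square\,\Gamma_\ell$ gives a $(dP/\ell)$-thin placement of $H$. A $P$-embedding of $\Gamma_{g\ell}$ gives a $(4P/\ell)$-thin placement of $\Gamma_g$.*

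**Proof:** Each pattern node $v$ corresponds to an $\ell\times\ell$ square. In the first case this is its copy of $\Gamma_\ell$, and in the second it is a block of $\Gamma_{g\ell}$. Let $\mu_v$ be the image under $\psi$ of the uniform distribution on this square. Then $\mu(x)\le P/\ell^2$.

For a pattern edge $uv$, pick independent uniform points in the two squares. Join them by following the row of the first point and then the column of the second. In the product, do this inside the copy of $u$ and then take the edge to the copy of $v$. A fixed edge is used with probability at most $1/\ell$, and only on behalf of at most $d$, respectively 4, pattern edges. If $\psi^{-1}(S)$ separates the two points, then the path uses one of the at most $P|\delta(S)|$ edges that this set separates. The bounds follow. □

**Proof of Theorem 1.3:** For (a), apply Lemmas 3.5 and 3.6 to $H\,\square\,\Gamma_\ell$, where $\ell^2\le L$. We obtain a $(cd(d+4)/\ell)$-thin placement supported on at most $N\ell^2$ nodes, in a subgraph of degree at most $2c(d+4)$. This degree bound does not depend on $\ell$, so $\ell$ enters the threshold of Theorem 3.4 only through $\log\ell$. Hence some $\ell=\mathrm{poly}(c,d,\log N)$ meets the threshold.

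For (b), Lemma 3.5 gives a $4c$-embedding of $\Gamma_g$ in a subgraph of degree at most $8c$. Lemma 3.6 gives a $(16c/\ell)$-thin placement of $\Gamma_{\lfloor g/\ell\rfloor}$. Apply Theorem 3.4 with $\ell=\mathrm{poly}(c,\log g)$. The claim is trivial if $g<2\ell$. □

### 3.2 Cliques and grids

**Lemma 3.7.** *Let $\mathcal R$ be the tree of Theorem 2.5 for a set $F$ of $k$ nodes, and let $t$ be a power of two. Suppose $f:F\to\{0,\dots,\Delta^2\}$ has total $t^2$, and every edge $e$ of $\mathcal R$ has a side of weight at most $6\,\mathrm{cap}(e)^2$. Then one can construct an $O(\Delta^2+\log^3k)$-embedding of $\Gamma_t$ in $G$.*

**Proof:** Order the grid recursively, one quadrant after another. An interval of $y$ nodes in this order is a union of dyadic squares, with at most six of each side length $2^j\le\sqrt y$. So $O(\sqrt y)$ grid edges leave it.

List the leaves of $\mathcal R$ in depth-first order, and map the next $f(x)$ grid nodes to each leaf $x$ in turn. Each side of a tree edge $e$ receives at most two intervals, so $O(\mathrm{cap}(e))$ grid edges cross $e$. The grid edges can therefore be routed in $\mathcal R$ with congestion $O(1)$, and in $G$ with congestion $O(\log^3k)$. This gives the required bound on every cut. □

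**Proof of Theorem 1.1:** We may treat the components of $G$ separately. Let $t'$ be the power of two in $[t\ell,2t\ell)$, where $\ell>\Delta$ is fixed below, and apply Theorem 3.3 with $t'$.

Suppose it returns weights $f$. Take the Räcke tree for the support of $f$. The capacity of a tree edge is at least the minimum cut in $G$ between its two leaf sets, so (1) gives the hypothesis of Lemma 3.7. By Lemma 3.6, $\Gamma_t$ has an $O((\Delta^2+\log^3t')/\ell)$-thin placement supported on at most $t'^2$ nodes. For a suitable $\ell=\mathrm{poly}(\Delta,\log t)$, Theorem 3.4 gives a model of $\Gamma_t$ with congestion $\gamma_0$. Its crosses give a model of $K_t$ with congestion $\gamma$. In the other outcome of Theorem 3.3 we have $m(G)\le t^2\,\mathrm{poly}(\Delta,\log t)$.

For the converse, take a tree-decomposition whose torsos have at most $m$ edges, and a model of $K_t$ with congestion $c$. The branch sets touch pairwise, so by the Helly property of subtrees some bag $X$ meets all of them. The neighborhood of each component of $G-X$ is a clique in the torso of $X$. Hence the sets $B_v\cap X$ are connected in the torso.

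These sets also touch in the torso. If two branch sets touch at a node of a component of $G-X$, then both meet the neighborhood of that component. Thus the torso has a model of $K_t$ with congestion $c$. A graph with at most $m$ edges has $\mathrm{had}_c\le c\sqrt{3m+1}$ ([16], Propositions 1 and 4). □

**Remark 3.8.** Add $\lceil\sqrt N\rceil$ universal nodes to an $N$-node cubic graph whose balanced separators have size $\Omega(N)$. The result has $h_f=O(\sqrt N)$. By the Helly property, every tree-decomposition has a bag that contains all the new nodes and meets every connected set of more than $N/2$ old nodes. Such a bag spans $\Omega(N^{3/2})$ edges. So a polynomial dependence on $\Delta$ is necessary in Theorem 1.1.

**Proof of Theorem 1.2:** Work in each component and compute the Räcke tree with $F=V(G)$. For each power of two $t'\le\Delta\sqrt n$ and each tree node $z$, look for weights $f:V(G)\to\{0,\dots,\Delta^2\}$ of total $t'^2$ such that the side of every tree edge $e$ away from $z$ has weight at most $6\,\mathrm{cap}(e)^2$. This is an integral flow problem from the leaves to $z$.

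Weights satisfying (1) are feasible when $z$ is their weighted centroid in the tree. So by Theorem 3.3, the largest feasible $t'$ is at least $\sqrt{m(G)}/\mathrm{poly}(\Delta,\log n)$. Apply Lemma 3.7, Lemma 3.6 and Theorem 3.4 with $\ell=\mathrm{poly}(\Delta,\log n)$ and $t=\lfloor t'/\ell\rfloor$. If $t<2$, output a single node. The guarantee follows from $h_f(G)\le\sqrt{3m(G)+1}$. □

### 3.3 Arbitrary patterns

**Lemma 3.9.** *Let $J$ and $G$ be connected, each with between 2 and $n$ nodes. If $J$ has a $P$-embedding in $G$, then one can find a $P\cdot\mathrm{poly}(\log n)$-embedding in randomized time $n^{O(\log n)}$.*

**Proof:** Compute rooted Räcke trees $\mathcal R_J$ and $\mathcal R_G$. A *layout* maps the nodes of $\mathcal R_J$ to nodes of $\mathcal R_G$, sending leaves to leaves. The *load* of a leaf of $\mathcal R_G$ is the number of leaves mapped to it. The load of an edge $e$ is the total capacity of the edges of $\mathcal R_J$ whose ends are mapped to opposite sides of $e$, divided by $\mathrm{cap}(e)$. A layout with loads at most $P'$ gives an $O(P'\log^3n)$-embedding, because $E(J)$ can be routed in $\mathcal R_J$, then in $\mathcal R_G$, and then in $G$.

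*A good layout exists.* Let $\psi$ be a $P$-embedding. For a non-root node $x$ of $\mathcal R_G$, let $A_x$ be the set of nodes of $J$ mapped to leaves below $x$. Let $A_x^*\supseteq A_x$ be the inclusion-minimal side of a minimum cut of $\mathcal R_J$ between $A_x$ and the other leaves. This cut has capacity $O(P\log^3n)$ times that of the edge above $x$.

By submodularity, $A_x\subseteq A_y$ implies $A_x^*\subseteq A_y^*$. By posimodularity, if $A_x$ and $A_y$ are disjoint then so are $A_x^*$ and $A_y^*$. Map each node of $\mathcal R_J$ to the lowest $x$ for which it lies in $A_x^*$, or to the root if there is none. The nodes mapped into the subtree of $x$ are then exactly those of $A_x^*$. So all loads are at most $P_1=O(P\log^3n)$.

*Finding a layout.* We follow [4]. Divide all loads by $P_1$, and charge each edge of $\mathcal R_J$ to its lower end. A node $p$ then causes a load vector $w$ that depends only on the positions of $p$ and its parent. Forbid the positions for which some coordinate of $w$ exceeds 1.

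For every node $p$ and every choice $\sigma$ of positions along the path from the root to $p$, take a variable $y_{p,\sigma}\ge0$. Impose these constraints:

- The variables of the root sum to 1.
- For each child of $p$, its variables that extend $\sigma$ sum to $y_{p,\sigma}$.
- In every coordinate, $\sum y_{p',\sigma'}\,w(p',\sigma')\le y_{p,\sigma}$. The sum is over the proper descendants $p'$ of $p$ and the extensions $\sigma'$ of $\sigma$.

This LP is feasible and has size $n^{O(D)}$, where $D=O(\log n)$ is the depth of $\mathcal R_J$. Sample positions from the top down according to a solution, treating the children of a node independently.

Fix a coordinate and put $\lambda=1/(8D)$. Given $(p,\sigma)$, let $X$ be the load caused by the proper descendants of $p$. Its mean $\bar X$ is at most 1. We claim that $\mathbb Ee^{\lambda X}\le\exp(\lambda(1+4\lambda)^h\bar X)$ if $p$ has height at most $h\le D$.

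Consider a child of $p$. Once its position is chosen, it has its own load $w$ and a conditional mean $\bar X'$. By induction it contributes a factor of at most $\mathbb Ee^z$, where $z=\lambda(1+4\lambda)^{h-1}(w+\bar X')\le4\lambda$. Since $e^z\le1+(1+4\lambda)z$ in this range, the factor is at most $\exp((1+4\lambda)\mathbb Ez)$. Multiplying over the children proves the claim.

At the root we get $\mathbb Ee^{\lambda X}\le2$. By Markov's inequality, all scaled loads are $O(D\log n)$ with high probability. □

**Proof of Theorem 1.4:** We may assume $|V(H)|\ge2$, and we try each component of $G$. If $H$ is a minor of $G$, Lemmas 3.5 and 3.9 give a $\Delta\cdot\mathrm{poly}(\log n)$-embedding of $H$. The flow-cut gap and independent randomized rounding give paths for all edges of $H$ with node congestion $\mathrm{poly}(\Delta,\log n)$. Add each path to the branch set of one of its ends.

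If $H\boxtimes K_{\ell^2}$ is a minor of $G$, then so is $H\,\square\,\Gamma_\ell$, which therefore has at most $n$ nodes. The same two lemmas give a $\Delta\cdot\mathrm{poly}(\log n)$-embedding of it. Apply Lemma 3.6 and Theorem 3.4 with $\ell=\mathrm{poly}(\Delta,\log n)$. □

## 4 Proof of Theorem 3.3 on decomposing the host

We may assume that $G$ has at least two nodes. Put $\lambda=4\ln(4t)$ and $\Phi=2\lambda t^2$. The next lemma rounds a covering LP. Connectivity lets us lose a factor $\log t$ in place of the usual $\log n$.

**Lemma 4.1.** *Let $U\subsetneq V(G)$ be connected. Then one of the following holds.*

*(i) $U$ has a partition with $\sum_A|\delta(A)|^2\le\Phi$.*

*(ii) There are weights $\pi:U\to\mathbb R_+$ of total $t^2$ with $\pi(A)\le|\delta(A)|^2$ for all $A\subseteq U$.*

**Proof:** Suppose (ii) fails. By LP duality there are numbers $x_A\ge0$, indexed by the nonempty subsets of $U$, such that $\sum_{A\ni v}x_A\ge1$ for every $v\in U$ and $\sum_Ax_A|\delta(A)|^2<t^2$. Select each $A$ independently with probability $1-e^{-\lambda x_A}\le\lambda x_A$. With probability at least $1/2$, the selected sets satisfy $\sum|\delta(A)|^2\le\Phi$.

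A fixed node is uncovered with probability at most $e^{-\lambda}$. Suppose $U$ is not covered. Since $U$ is connected, either nothing is selected, or some edge joins a selected set $A$ to an uncovered node $v\in U\setminus A$. Selecting $A$ is independent of covering $v$. So $U$ fails to be covered with probability at most
$$e^{-\lambda}+\sum_A\lambda x_A|\delta(A)|e^{-\lambda}\le\frac{1+\lambda t^2}{(4t)^4}<\frac12 .$$
Thus some cover has cost at most $\Phi$.

If two of its sets $A$ and $B$ intersect, posimodularity lets us replace $A$ by $A\setminus B$, or $B$ by $B\setminus A$, without enlarging that set's boundary. Repeating this gives a partition. □

**Proof of Theorem 3.3:** Let $\theta=\sqrt\Phi+\Delta$. Starting from $V(G)$, we recursively partition sets $U$ with $|\delta(U)|\le\theta$ until only single nodes remain. If $U$ can be split into two nonempty sets with at most $\theta$ boundary edges each, we split it in this way.

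Suppose $|U|\ge2$ and no such split exists. Splitting off one node shows that $|\delta(U)|>\theta-\Delta=\sqrt\Phi$, so $U\ne V(G)$. Now take any split $(A,A')$ of $U$, with $s$ edges between the two sides. One side, say $A'$, has $|\delta(A')|>\theta\ge|\delta(U)|$. This means that fewer than $s$ edges of $\delta(U)$ meet $A$, and hence
$$|\delta(A)|<2s.\tag{2}$$
In particular $s\ge1$, so $U$ is connected and Lemma 4.1 applies. In case (i), every part has boundary at most $\sqrt\Phi<|\delta(U)|$. The partition is therefore nontrivial, and we recurse on its parts.

In case (ii) we stop and construct $f$. List $U$ in the preorder of a spanning tree of $G[U]$. Give its nodes consecutive half-open intervals of lengths $\pi(v)$ in $[0,t^2)$, and let $f(v)$ be the number of integers in the interval of $v$. Put $f=0$ outside $U$. Then $f$ has total $t^2$, and $f(v)\le\Delta^2$.

The tree paths between consecutive nodes of the order use each tree edge at most twice. So either side of a split with $s$ crossing edges is a union of at most $s+1$ runs of consecutive nodes. The side $A$ that satisfies (2) has $f(A)\le4s^2+s+1\le6s^2$. A set $S\subseteq V(G)$ that splits $U$ does so with $s\le|\delta(S)|$, and (1) is trivial for all other sets. This proves (1).

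If case (ii) never occurs, we obtain a tree whose leaves are the nodes of $G$. The children $U_j$ of each tree node $U$ satisfy $\sum_j|\delta(U_j)|^2\le2\theta^2$. For every edge $uv$ of $G$, put $u$ and $v$ in all bags on the tree path between the leaves $u$ and $v$. This is a tree-decomposition.

The bag of an inner node $U$ consists of the ends of the edges in $\bigcup_j\delta(U_j)$. It has $O(\theta^2)$ nodes and so spans $O(\Delta\theta^2)$ edges of $G$. It shares with the bag of $U_j$ only the ends of $\delta(U_j)$, and with the bag of its parent only the ends of $\delta(U)$. Making these sets cliques adds $O(\theta^2)$ edges. A leaf bag has at most $\Delta+1$ nodes. Hence $m(G)=O(\Delta\theta^2)$, as required. □

## 5 Proof of Theorem 3.4 on rounding thin placements

### 5.1 Reducing the size of the host

**Lemma 5.1.** *Let $T$ be a set of $k\ge2$ nodes in a connected graph $G$ of maximum degree at most $\Delta$. For some $Q=\mathrm{poly}(\Delta,\log k)$, one can construct a connected graph $G^*$ with $T\subseteq V(G^*)$ and the following properties.*

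- *$G^*$ has at most $3\Delta k$ nodes and maximum degree at most $Q$.*
- *$G^*$ has a model in $G$ with congestion 50.*
- *For every $S^*\subseteq V(G^*)$ there is $S\subseteq V(G)$ with $S\cap T=S^*\cap T$ and $|\delta_G(S)|\le Q|\delta_{G^*}(S^*)|$.*

**Proof:** If $T=V(G)$, take $G^*=G$. Otherwise apply Theorem 2.4 to $V(G)\setminus T$, and let $\alpha\le1$ be the resulting well-linkedness. We keep $T$ and all edges that do not lie inside a cluster, and we replace each cluster $K$ by an expander.

Let $X=\partial K$. Theorem 2.3, applied in $G[K]$, gives an expander on a set $X'\subseteq X$ with $|X'|\ge|X|/\beta$, where $\beta=\mathrm{poly}(\Delta,\log k)$. Put $p=\lceil\Delta\beta/\alpha\rceil$. If $|X|<p$, we instead contract $K$ to one node. Otherwise, use Lemma 2.1 to partition $K$ into $r\le|X|/p$ connected groups, each with between $p$ and $(\Delta+1)p$ nodes of $X$.

We claim that $G[K]$ contains one path from each group to $X'$, with total node congestion 2. If not, the max-flow min-cut theorem gives $a$ exceptional groups and a set $Z$ with $a+2|Z|<r$, such that $Z$ separates all other groups from $X'$. Let $A$ be the set reachable from these other groups in $G[K]-Z$. At most $\Delta|Z|$ edges of $G[K]$ leave $A$, and
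$$|X\setminus A|\ge|X'|\ge|X|/\beta\ge\Delta r/\alpha>\Delta|Z|/\alpha.$$
Well-linkedness therefore gives $|X\cap A|\le\Delta|Z|/\alpha\le p|Z|$. So at most $|Z|$ groups lie inside $A$, and at most $|Z|$ groups meet $Z$. This gives $r\le a+2|Z|$, a contradiction.

Add each group and its path to the branch set of the node of $X'$ where the path ends. The congestion is now at most $47+1+2$. Attach each edge of $\delta(K)$ to the expander node that received the group containing its end. An expander node receives at most two groups, so its degree is at most some $Q=\mathrm{poly}(\Delta,\log k)$. The number of nodes is at most $k+\sum_K|\delta(K)|\le3\Delta k$.

Given $S^*$, form $S$ by placing each cluster on the side that holds a majority of its expander. An edge of $\delta_G(S)$ is either in $\delta_{G^*}(S^*)$ or incident with a minority node. In each expander, the number of minority nodes is at most the number of its edges cut by $S^*$. The last property follows. □

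### 5.2 Cells and connected sets that visit them all

Given a probability distribution $\nu$ on $V(G)$, call a set $S$ *light* if $\nu(S)\le1/2$.

**Lemma 5.2.** *For all $\Delta,R,n$ there is $\Lambda\le\mathrm{poly}(\Delta,R,\log n)$ with the following property. Let $G$ be connected, with $n$ nodes and maximum degree at most $\Delta$. Suppose that every single node is light, and that every light set $S$ with $|\delta(S)|\le\Lambda$ has $\nu(S)\le1/(4\Lambda)$. Then one can find in randomized polynomial time:*

1. *a partition of $V(G)$ into connected light sets $C$, called cells, with $|\delta(C)|\le\Lambda$;*
2. *connected sets $\widehat C\supseteq C$, one for each cell, with congestion 3;*
3. *connected sets $D_1,\dots,D_R$ with congestion 3, each of which meets every $\widehat C$.*

**Proof:** Choose $W=O(R\log n)$ so that Theorem 2.6 gives $R$ trees for up to $n$ black nodes. Let $B_0=\Delta W$ and $\omega=3B_0$, and take $\tau,\kappa$ from Lemma 2.7. Set
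$$B_1=2\tau B_0,\qquad M=1+\kappa+2\tau(B_0+1)(B_1+B_0\kappa),\qquad \Lambda=B_1(B_1+1)M.$$
We make three extremal choices, and explain at the end how to replace them by local search.

- Partition $V(G)$ into as few connected light sets with at most $B_0$ boundary edges as possible. Call them *atoms*. Contract them to obtain a graph $G'$ of maximum degree at most $B_0$. We identify a subset of $V(G')$ with the union of its atoms.
- Partition $V(G')$ into as few connected light sets with at most $B_1$ boundary edges as possible. Call them *blocks*.
- Choose as many disjoint $\omega$-grids in $G'$ as possible. Call them *stations*.

Each block has measure at most $1/(4\Lambda)$, so there are at least $4\Lambda\ge M$ blocks. By Lemma 2.1 we can group them into connected cells of between $M$ and $(B_1+1)M$ blocks. Each cell has at most $\Lambda$ boundary edges and measure at most $1/4$. This gives item 1, with at least four cells.

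**Claim 1.** *There are node-disjoint paths in $G'$ that join the cells to distinct stations, one path for each cell.*

Suppose not. Add a node adjacent to all of each cell and a node adjacent to all of each station, and apply Menger's theorem. We obtain $r$ cells, $b$ exceptional stations and a set $X\subseteq V(G')$ with $r>b+|X|$, such that $X$ meets every path from these cells to the other stations.

Let $S$ be the union of the components of $G'-X$ that meet the $r$ cells. At most $b$ stations meet $S$. Let $S'$ be the union of the blocks contained in $S$. It contains at least $Mr-|X|>(M-1)r$ blocks. Every edge leaving $S'$ ends in a block that meets $X$, so $|\delta(S')|\le B_1|X|$.

Apply Lemma 2.7 to $G'[S']$. It returns at most $b$ grids, since otherwise they could replace the stations that meet $S$. Hence $|Y|\le\kappa b$. In the tree-decomposition of $G'[S']-Y$, select one bag for each node that has a neighbor outside $S'\setminus Y$. Select one more bag whose removal leaves only light components. Root the decomposition and close the selection under least common ancestors, which at most doubles it. The union $Z$ of the selected bags satisfies
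$$|Z|\le2\tau\,(B_1|X|+B_0|Y|+1)\le2\tau(B_1+B_0\kappa)\,r.$$

Every component of $G'[S']-Y-Z$ is light, and all of its neighbors in $G'$ lie in two selected bags. It therefore has at most $2\tau B_0=B_1$ boundary edges. Since $G'$ is connected, each such component has a neighbor in $Z$, so there are at most $B_0|Z|$ of them. These components and the single nodes of $Y\cup Z$ partition $S'$ into at most $|Y|+(B_0+1)|Z|\le(M-1)r$ valid blocks. This contradicts the choice of the blocks and proves Claim 1.

Let $\widehat C$ be the union of the cell $C$, its path and its station. The cells are disjoint, as are the paths and the stations. This gives item 2.

**Claim 2.** *A light set $A\subseteq V(G)$ with $|\delta(A)|\le B_0$ contains at most $2B_0$ atoms.*

Say that an atom $P$ *crosses* $A$ if it meets both $A$ and its complement. While some crossing atom has $|\delta(A\setminus P)|\le|\delta(A)|$, replace $A$ by $A\setminus P$. This does not affect the atoms inside $A$. At the end, posimodularity gives $|\delta(P\setminus A)|\le|\delta(P)|$ for every crossing atom $P$.

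Now replace the atoms that meet $A$ by the components of $A$ and the components of the sets $P\setminus A$. All of these are valid atoms, and each is incident with an edge of $\delta(A)$. So there are at most $2B_0$ of them. Claim 2 follows from the choice of the atoms.

In each station, choose a node of $G$ in each diagonal branch set $(j,j)$. Call it the *port* of the $j$-th cross.

**Claim 3.** *The port sets of any two stations are joined by $W$ node-disjoint paths in $G$.*

Suppose a set $X$ of fewer than $W$ nodes separates them. Each of the two stations has a row that avoids $X$. Every row contains a port, so these two rows lie in different components of $G-X$. One of the two components is light. It has at most $\Delta W=B_0$ boundary edges and contains at least $\omega=3B_0$ atoms. This contradicts Claim 2 and proves Claim 3.

Color the nodes of $G$ white. For each station, add a black node adjacent to its ports. By Claim 3 and Theorem 2.6, there are $R$ trees that contain all the black nodes and share no white node. Let $D_i$ consist of the white nodes of the $i$-th tree, together with the crosses whose ports are among those nodes.

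Two crosses of the same station intersect, so $D_i$ is connected in $G$. It contains a port of every station, so it meets every $\widehat C$. A node of $G$ lies in at most one tree and at most two crosses, and each cross is given to at most one $D_i$. This gives item 3.

Finally, each contradiction above came from an explicit polynomial time improvement: fewer atoms, fewer blocks or more stations. The algorithm starts with singleton atoms, singleton blocks and no stations. It tests Claims 1 and 3 by flow computations, and makes the corresponding improvement when a test fails. Whenever the atoms change, it resets the blocks and the stations. There are $O(n^2)$ improvements in total. □

### 5.3 Routing all edges of the pattern

Apply Lemma 5.1 with $T$ equal to the support of the placement. Since $\mathrm{sep}(S)$ depends only on $S\cap T$, the placement is $Q\varepsilon$-thin in $G^*$. It therefore suffices to treat an $n$-node host under the assumption $\varepsilon\le1/\mathrm{poly}(\Delta,d,\log n)$. We obtain congestion 309 in this setting, which gives $\gamma_0=50\cdot309$.

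We fix $R=\mathrm{poly}(\Delta,d,\log n)$ at the end of the proof. Take $\Lambda$ from Lemma 5.2, and assume that $\varepsilon\le1/(12\Lambda^2R^2)$. Since $|V(H)|=\mu(V(G))\le\varepsilon n$, we may assume that $n$ is large and that $R,d\le n$.

**Applying Lemma 5.2:** Let $\nu=\mu_{v_0}$ for an arbitrary $v_0\in V(H)$. Single nodes are light. Let $S$ be light with $|\delta(S)|\le\Lambda$, so that $\mathrm{sep}(S)<1/2$. An edge $uv$ with $\mu_u(S)\le1/2\le\mu_v(S)$ would contribute at least $1/2$ to $\mathrm{sep}(S)$. As $H$ is connected, it follows that $\mu_v(S)\le1/2$ for all $v$. Each edge $uv$ then contributes at least $(\mu_u(S)+\mu_v(S))/2$, and so
$$\mu(S)\le2\,\mathrm{sep}(S)\le2\varepsilon\Lambda\le\frac1{6\Lambda}.$$
Thus Lemma 5.2 applies, and every cell $C$ has $\mu(C)\le1/6$.

For each $i$, fix a spanning tree $T_i$ of $G[D_i]$, and for each cell $C$ fix an *anchor* $a_i(C)\in D_i\cap\widehat C$. A node set $U$ determines a union of cells
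$$S_i(U)=\bigcup\{C:a_i(C)\in U\}.$$
Let $\mathcal F_{i,j}$ be the family of sets $S_i(U)$ for which $U$ cuts exactly $j$ edges of $T_i$. The cut edges determine $U\cap D_i$ up to complement, so $|\mathcal F_{i,j}|\le2n^j$. These families are fixed before the random choices that follow. Write $y(S)=|\delta_G(S)|/(2\Lambda R^2)$.

**Splitting the host:** Give each cell an independent uniform color in $\{1,\dots,R\}$. Let $G_i$ be the subgraph induced by $D_i$ and the sets $\widehat C$ of the cells of color $i$. Every node lies in at most 6 of the graphs $G_i$.

Let $S\in\mathcal F_{i,j}$ with $j\ge1$. Each cell has at most $\Lambda$ boundary edges, so we can fix at least $|\delta_G(S)|/(2\Lambda)$ disjoint pairs of adjacent cells separated by $S$. Let $Z$ be the number of these pairs in which both cells have color $i$. This is a sum of independent indicators with mean at least $y(S)$. Hence $y(S)\le2Z+40j\ln n$, except with probability at most $n^{-5j}$. By a union bound, this inequality holds for all $i$, $j$ and $S$ with high probability.

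Suppose $S=S_i(U)$ for some $U\subseteq V(G_i)$. Each pair $C,C'$ counted by $Z$ gives a path in $G_i$, inside $\widehat C\cup\widehat{C'}$, between two anchors that $U$ separates. These paths have congestion 3, so $Z\le3|\delta_{G_i}(U)|$. We also have $j\le|\delta_{G_i}(U)|$. Therefore
$$y(S_i(U))+j\log n=O(\log n)\,|\delta_{G_i}(U)|.\tag{3}$$

**Placing the nodes of $H$:** Let $q=\lceil3\log n\rceil$. For each $v\in V(H)$, draw $q$ independent samples from $\mu_v$, and let $\phi_1(v),\dots,\phi_q(v)$ be the cells that contain them. A cell receives at most $q/6$ samples in expectation. So with high probability no cell receives more than $q$. By Hall's theorem we can then choose distinct cells $\phi(v)\in\{\phi_1(v),\dots,\phi_q(v)\}$.

Orient the edges of $H$ and partition them into at most $2d$ matchings. Fix one matching, two indices $a,b\le q$ and a set $S\in\mathcal F_{i,j}$. Count the edges $(u,v)$ of the matching for which $S$ separates $\phi_a(u)$ from $\phi_b(v)$. This count is a sum of independent indicators with mean at most $\mathrm{sep}(S)\le y(S)$. It exceeds $6y(S)+8j\log n$ with probability at most $n^{-8j}$. A union bound covers all these choices.

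Now sum over the matchings and the indices, and apply (3). With high probability, for every $i$ and every $U\subseteq V(G_i)$,
$$\big|\{uv\in E(H):U\text{ separates }a_i(\phi(u))\text{ from }a_i(\phi(v))\}\big|=O(d\log^3n)\,|\delta_{G_i}(U)|.\tag{4}$$
This includes the case $j=0$, in which no two anchors are separated. The factor in (4) does not depend on $R$ or $\Lambda$, so we are still free to choose $R$.

**Routing in rounds:** By (4) and the flow-cut gap, each $G_i$ fractionally routes one unit between $a_i(\phi(u))$ and $a_i(\phi(v))$ for all $uv\in E(H)$ at once, with node congestion $\eta=O(\Delta d\log^4n)$. The same holds for any subset of $E(H)$.

In round $i$, apply Theorem 2.2 in $G_i$ to the edges of $H$ that have not yet been routed. This routes at least a $1/(\eta\rho)$ fraction of them with congestion 51, where $\rho=\mathrm{poly}(\log n)$. With $R=\lceil\eta\rho\ln(dn)\rceil+1$, no edge remains after the last round.

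Let the branch set of $v$ be $\widehat{\phi(v)}$ together with the paths of the edges oriented out of $v$. The path of $uv$ starts in $\widehat{\phi(u)}$ and ends in $\widehat{\phi(v)}$, so these sets form a model of $H$. Since $\phi$ is injective and each node lies in at most 6 of the graphs $G_i$, the congestion is at most $3+6\cdot51=309$. This completes the proof of Theorem 3.4. □

## References

[1] N. Alon, A. Lingas, and M. Wahlén. Approximating the maximum clique minor and some subgraph homeomorphism problems. *Theoretical Computer Science*, 374:149–158, 2007.

[2] M. Andrews. Approximation algorithms for the edge-disjoint paths problem via Raecke decompositions. In *Proc. of IEEE FOCS*, 2010.

[3] Y. Aumann and Y. Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM Journal on Computing*, 27(1), 1998.

[4] N. Bansal, K.-W. Lee, V. Nagarajan, and M. Zafer. Minimum congestion mapping in a cloud. *SIAM Journal on Computing*, 44(3), 2015.

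[5] S. N. Bhatt and F. T. Leighton. A framework for solving VLSI graph layout problems. *Journal of Computer and System Sciences*, 28(2), 1984.

[6] C. Chekuri and J. Chuzhoy. Large-treewidth graph decompositions and applications. In *Proc. of ACM STOC*, 2013.

[7] C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *Journal of the ACM*, 63(5), 2016.

[8] C. Chekuri and A. Ene. Poly-logarithmic approximation for maximum node disjoint paths with constant congestion. In *Proc. of ACM-SIAM SODA*, 2013.

[9] J. Cheriyan and M. R. Salavatipour. Packing element-disjoint Steiner trees. *ACM Transactions on Algorithms*, 3(4), 2007.

[10] J. Chuzhoy. Routing in undirected graphs with constant congestion. In *Proc. of ACM STOC*, 2012. arXiv:1107.2554.

[11] J. Chuzhoy. On vertex sparsifiers with Steiner nodes. In *Proc. of ACM STOC*, 2012.

[12] J. Chuzhoy and R. Nimavat. Large minors in expanders. arXiv:1901.09349, 2019.

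[13] D. Eppstein. Finding large clique minors is hard. *Journal of Graph Algorithms and Applications*, 13(2), 2009.

[14] U. Feige, M. T. Hajiaghayi, and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM Journal on Computing*, 38(2), 2008.

[15] F. V. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh. Planar $\mathcal F$-deletion: approximation, kernelization and optimal FPT algorithms. In *Proc. of IEEE FOCS*, 2012.

[16] J. Fox. Constructing dense graphs with sublinear Hadwiger number. arXiv:1108.4953, 2011.

[17] M. Gorsky, M. T. Seweryn, and S. Wiederrecht. Polynomial bounds for the graph minor structure theorem. In *Proc. of IEEE FOCS*, 2025.

[18] C. Harrelson, K. Hildrum, and S. Rao. A polynomial-time tree decomposition to minimize congestion. In *Proc. of ACM SPAA*, 2003.

[19] M. Hatzel, P. Komosa, M. Pilipczuk, and M. Sorge. Constant congestion brambles. arXiv:2008.02133, 2020.

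[20] D. R. Karger. Minimum cuts in near-linear time. *Journal of the ACM*, 47(1), 2000.

[21] F. T. Leighton and A. Moitra. Extensions and limits to vertex sparsification. In *Proc. of ACM STOC*, 2010.

[22] C. E. Leiserson. Fat-trees: universal networks for hardware-efficient supercomputing. *IEEE Transactions on Computers*, 34(10), 1985.

[23] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15(2), 1995.

[24] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[25] H. Räcke. Minimizing congestion in general networks. In *Proc. of IEEE FOCS*, 2002.

[26] S. Rao and S. Zhou. Edge disjoint paths in moderately connected graphs. *SIAM Journal on Computing*, 39(5), 2010.

[27] B. A. Reed and D. R. Wood. Polynomial treewidth forces a large grid-like-minor. *European Journal of Combinatorics*, 33(3), 2012.

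[28] N. Robertson and P. D. Seymour. Graph minors XIII. The disjoint paths problem. *Journal of Combinatorial Theory, Series B*, 63(1), 1995.

[29] M. Wahlén. On the complexity of approximating the Hadwiger number. *Theoretical Computer Science*, 410:994–996, 2009.
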